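# Choosing the Best Pareto-Optimal Benders Cuts for the Uncapacitated Facility Location Problem Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**—Benders decomposition is commonly accelerated by selecting a Pareto-optimal cut from the alternate optima of the subproblem. The limits of this practice are determined here for the uncapacitated facility location problem with $m$ plants. The procedure studied starts from the trivial bound, solves the integer master problem exactly, and adds one aggregated cut per iteration. Deciding whether some choice of Pareto-optimal cuts finishes within a given number of iterations is proven NEXP-complete, and approximating the least number within a factor $2^{\Omega(m)}$ is NEXP-hard. No run needs more than $2^m$ cuts. With no unproven complexity assumption, and with master ties broken lexicographically, every deterministic polynomial-time rule for selecting Pareto-optimal cuts uses $2^{\Omega(m)}$ cuts on instances where polynomially many such cuts suffice. On other instances the original Benders rule needs three cuts while every Pareto-optimal selection needs $2^{\Omega(m)}$. Finally, there are Euclidean instances on which every selection of optimal dual variables needs $2^{\Omega(m)}$ cuts. All of the hard instances are metric and have no integrality gap.

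**Keywords**—Integer programming, Facility location, Decomposition, Pareto-optimal cuts, Computational complexity

## 1. INTRODUCTION

A firm that designs a distribution system must balance the fixed costs of its plants against the costs of shipping to its customers. The Uncapacitated Facility Location Problem (UFLP) is the basic model of this decision and a traditional proving ground for the decomposition of Benders (1962). Its subproblem has many optimal dual solutions, so many cuts are available at each iteration. The choice among them can change the number of iterations considerably.

Balinski (1965) strengthened the natural cut by charging for the closure of an open plant. Magnanti and Wong (1981) introduced Pareto-optimal cuts and generated them from core points. Watson and Rogers (2007) proved that the Balinski cut is Pareto-optimal. In their experiments it used fewer cuts than the natural rule on 24 of 25 problems, and 83 cuts against 60 on the remaining one. Their motivating question was how far a better cutting strategy can reduce the total number of cuts. Wentges (1996), Papadakos (2008), Brandenberg and Stursberg (2019), and Hosseini and Turner (2021) developed further selection criteria. Fischetti et al. (2017) obtained a highly effective Benders method for the UFLP.

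Related questions have been studied for other algorithms. Finding a shortest sequence of improving simplex pivots is NP-hard (De Loera et al., 2022), and computing the size of a smallest branch-and-bound tree is #P-hard (Gläser and Pfetsch, 2024). Disser and Skutella (2019) and Fearnley and Savani (2015) embedded computations in runs of the simplex method, and the latter proved that predicting Dantzig's rule is PSPACE-complete. Hijazi et al. (2014) gave an exponential example for outer approximation. Shah et al. (2024) showed that one additional cut can enlarge a strong-branching tree exponentially. Cheng and Basu (2026) showed that selecting cuts by bound improvement can be exponentially worse than a simpler criterion.

In this paper, four theorems are proven for the classical procedure with an exact integer master problem and one aggregated cut per iteration. Theorem 1 states that optimal selection of Pareto-optimal cuts is complete for nondeterministic exponential time (NEXP). It remains NEXP-hard to approximate within a factor $2^{\Omega(m)}$, which is the largest possible order of the exponent. Theorem 2 states, unconditionally, that every deterministic polynomial-time Pareto-optimal rule is exponentially worse than the best one on some instances, when master ties are broken lexicographically. Theorem 3 shows that insisting on Pareto-optimality can itself cost an exponential factor. Theorem 4 gives instances in the plane on which no choice of optimal dual variables avoids exponentially many cuts. The first three theorems use costs with polynomially many digits, and the fourth uses bounded demands and fixed costs.

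The model and its cuts are described in Section 2. In Section 3 a computation is encoded in a run, so that the choice of cuts supplies its input. Theorems 1 and 2 are in Section 4, Theorems 3 and 4 are in Section 5, and a summary with open questions is in Section 6.

## 2. THE UNCAPACITATED FACILITY LOCATION MODEL AND CUT SELECTION

Let $f_i\ge0$ be the fixed cost of plant $i=1,\dots,m$, and let $c_{ij}\ge0$ be the cost of serving customer $j=1,\dots,n$ from plant $i$.

**Problem UFLP**

$$\min\Big\{fy+\sum_{i,j}c_{ij}x_{ij}\ :\ \sum_i x_{ij}=1,\quad 0\le x_{ij}\le y_i,\quad y_i\in\{0,1\}\Big\}\tag{1}$$

An instance is *gap-free* if relaxing the binary requirements does not change the optimal value. Let $Y=\{0,1\}^m\setminus\{0\}$, and let $F(y)$ be the least total cost with facility vector $y\in Y$. For a given $\bar y\in Y$, the dual subproblem is:

**Problem DS**

$$\max\Big\{\sum_j\Big(v_j-\sum_i w_{ij}\bar y_i\Big)\ :\ v_j-w_{ij}\le c_{ij},\quad w_{ij}\ge0\Big\}\tag{2}$$

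Every feasible $(v,w)$ gives a *cut*

$$\ell(y)=fy+\sum_j\Big(v_j-\sum_i w_{ij}y_i\Big),\tag{3}$$

with $\ell\le F$ on $Y$. The cut is *generated at* $\bar y$ if $(v,w)$ is optimal, that is, if $\ell(\bar y)=F(\bar y)$. The procedure starts from the trivial bound $\ell_0(y)=fy+\sum_j\min_i c_{ij}$. At iteration $t$ the master problem is:

**Problem MP**

$$z_t=\min_{y\in Y}\ \max_{0\le s<t}\ \ell_s(y)\tag{4}$$

**Definition 1.** A *run* selects an optimal solution $y^t$ of Problem MP at each iteration $t=1,2,\dots$. It stops if $z_t\ge\min_{s\le t}F(y^s)$, and otherwise adds one cut $\ell_t$ generated at $y^t$. Its *length* is the number of cuts added.

A run stops if a vector is repeated, so its length is less than $2^m$.

**Definition 2.** A cut is *Pareto-optimal* if no cut is at least as large on all of $Y$ and larger at some point of $Y$. The least length of a run that uses only Pareto-optimal cuts is denoted by $\tau$.

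A *core point* is a vector $y^o$ with $0<y_i^o<1$ and $\sum_i y_i^o>1$. Magnanti and Wong (1981) proved that a cut is Pareto-optimal if it has the largest value at some core point among the cuts generated at $\bar y$.

Most instances below are *two-level*. Each customer has a nonempty set $N_j$ of plants and a penalty $p_j>0$, with $c_{ij}=0$ for $i\in N_j$ and $c_{ij}=p_j$ otherwise. Adding $\max_j p_j$ to every $c_{ij}$ makes the costs metric. This shifts $F$ and all cuts by one constant and changes no run, so two-level instances may be regarded as metric.

Write $y(N)=\sum_{i\in N}y_i$. For $0\le v_j\le p_j$, setting $w_{ij}=v_j$ on $N_j$ and $w_{ij}=0$ elsewhere gives the cut

$$\ell(y)=fy+\sum_j v_j\big(1-y(N_j)\big).\tag{5}$$

It is generated at $\bar y$ exactly when $v_j=p_j$ whenever $\bar y(N_j)=0$, and $v_j=0$ whenever $\bar y(N_j)\ge2$. Such a cut is called *standard*. Only customers with $\bar y(N_j)=1$ leave a choice, and three ways of making it will be used:

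- The *natural cut* of Benders takes $v_j=0$.
- The *Balinski cut* takes $v_j=p_j$ if $|N_j|=1$, and $v_j=0$ otherwise.
- The *opposite cut* takes $v_j=p_j$.

**Lemma 1.** In a two-level instance, every Pareto-optimal cut generated at $\bar y$ is standard, and it can be written with $v_j=p_j$ whenever $|N_j|=1$. If $|N_j|\le m-2$ for all $j$, the Balinski cut and the opposite cut are both Pareto-optimal.

**Proof.** Let $(v,w)$ be feasible, and let $v'_j$ be the point of $[0,p_j]$ nearest to $v_j$. On the convex hull of $Y$,

$$v_j-\sum_i w_{ij}y_i\le v'_j\big(1-y(N_j)\big).$$

This is clear for $v_j\le0$. For $0\le v_j\le p_j$ it follows from $w_{ij}\ge v_j$ on $N_j$. For $v_j>p_j$ the left side is at most $p_j(1-y(N_j))+(v_j-p_j)(1-\sum_i y_i)$.

Every cut generated at $\bar y$ therefore lies below a standard cut, and a Pareto-optimal one equals that standard cut. If $|N_j|=1$, raising $v_j$ to $p_j$ lowers the cut nowhere, so it leaves a Pareto-optimal cut unchanged.

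Among standard cuts, the Balinski cut is largest at the core point with all components $2/3$. The opposite cut is largest at the core point with all components $1/(m-1)$. ∎

The statement about the Balinski cut is a case of the theorem of Watson and Rogers (2007).

## 3. THE THEORY FOR ENCODING A COMPUTATION IN A RUN

The first step confines the master problem to an ordered list of vectors described by a circuit. It uses the classical aggregation of several integer equations into one (Bradley, 1971).

**Definition 3.** A *scheme* consists of a circuit of NOR gates with $d\ge2$ inputs and a list of customers. The input strings on which a designated gate is true are the *states*. They are identified with integers $0\le\xi<2^d$. Each customer has a positive integer weight $\omega_j$ and a set $O_j$ of gates. Its *coverage* $a_j(\xi)$ is the number of gates in $O_j$ that are true at $\xi$. One customer, the *background*, has $O_j=\emptyset$.

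**Lemma 2.** Given a scheme with $s$ inputs and gates in total, let $L=2^{d+1}$. One can construct in polynomial time a gap-free two-level instance with $2d\le m\le4s+2$, together with a polynomial-time computable vector $y(\xi)$ for each state, such that every run with standard cuts has the following properties.

(a) The first cut is generated at a fixed vector. Every later cut is generated at some $y(\xi)$, and $\xi$ is then said to be *visited*.

(b) For a constant $\Pi$, the cut from a visit to $\xi$ has value $\Pi+\xi'+L\psi(\xi')$ at $y(\xi')$, where

$$\psi(\xi')=\sum_j\lambda_j\big(1-a_j(\xi')\big).\tag{6}$$

Here $\lambda_j=\omega_j$ if $a_j(\xi)=0$, $\lambda_j=0$ if $a_j(\xi)\ge2$, and $\lambda_j\in[0,\omega_j]$ if $a_j(\xi)=1$. In the last case the Balinski cut takes $\lambda_j=0$ and the opposite cut takes $\lambda_j=\omega_j$. Both are Pareto-optimal.

(c) Let $h(\xi)$ be the maximum of 0 and the values $\psi(\xi)$ from the visits so far. Call $\xi$ *live* if $h(\xi)=0$ and *dead* if $h(\xi)\ge1$. Each visit is to a state that minimizes $\xi+Lh(\xi)$ and is not dead. The visited state becomes dead. The run does not stop while a live state remains.

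**Proof.** *Plants and equations.* Each input $\alpha$ has two plants $\alpha$ and $\bar\alpha$, with the equation $y_\alpha+y_{\bar\alpha}=1$. Each gate $g=\mathrm{NOR}(\alpha,\beta)$ has four plants $g,g',g'',g'''$, with the equations

$$y_g+y_{g'}+y_\alpha=1,\qquad y_g+y_{g''}+y_\beta=1,\qquad y_g+y_{g'}+y_{g''}+y_{g'''}=1.$$

For each binary $(y_\alpha,y_\beta)$ these have exactly one binary solution, and in it $y_g=\mathrm{NOR}(y_\alpha,y_\beta)$. One more equation sets the designated gate to 1. The binary solutions now correspond one-to-one to the states.

Add two further plants, a *hub* $o$ and a plant numbered 0. Both are closed in $y(\xi)$.

*Customers.* Each equation $e=1,2,\dots$ has a customer whose set $N_e$ consists of the plants in that equation and the hub. Each customer of the scheme has $N_j=O_j\cup\{o\}$ and $p_j=L\omega_j$. A *masking customer* has penalty $L\sum_j\omega_j$, and its set consists of the hub and the four plants of the first two inputs.

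Let $S$ be $m$ times the total penalty of the scheme customers and the masking customer. Put

$$\pi_e=5^{e-1}(S+L),\qquad p_e=2\pi_e,\qquad \Pi=\sum_e\pi_e.$$

*Fixed costs.* Let $f_i=\gamma_i+\sum_{e:\,i\in N_e}\pi_e$. Here $\gamma_0=1$, $\gamma_o=2^d$, the plants $\alpha$ of the inputs have $\gamma_\alpha=2^{d-1},\dots,2,1$ in order, and all other $\gamma_i$ are zero. Then

$$fy=\Pi+R(y)+\gamma y,\qquad R(y)=\sum_e\pi_e\big(y(N_e)-1\big),$$

and $fy(\xi)=\Pi+\xi$.

Let $y^*$ open only the hub. Every set is met exactly once by $y^*$, so $F$ and all cuts of the form of Eq. (5) equal $\Pi+2^d$ there. Now take $v_e=\pi_e$, take $v_j=2^d$ for the background, and set all other multipliers to zero. Eq. (5) becomes $\Pi+\gamma y+2^d(1-y_o)$, which is at least $\Pi+2^d$ on $[0,1]^m$. Hence $y^*$ is optimal and the instance is gap-free.

*The first cut.* The first master problem minimizes $fy$ and opens only plant 0. This plant belongs to no customer's set, so the standard cut is unique:

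$$\ell_1(y)=\Pi-R(y)+\gamma y+Q(y).$$

Here $Q$ is the sum of $p_j(1-y(N_j))$ over the scheme customers and the masking customer, and $|Q|\le S$.

Each $y(N_e)-1$ is an integer between $-1$ and $4$. If any of these integers is nonzero, then $|R(y)|\ge S+L$, and so $\max\{\ell_0(y),\ell_1(y)\}\ge\Pi+L>F(y^*)$. Thus all later master solutions satisfy $y(N_e)=1$ for every $e$. They also close plant 0, which merely adds 1 to each cut. The only candidates are therefore $y^*$ and the vectors $y(\xi)$.

*Later cuts.* On these candidates the terms of the equation customers vanish, whatever their multipliers. At $y(\xi)$ the masking customer is met twice. It follows that $Q(y(\xi))\le0$ and that the masking customer has multiplier zero in later cuts. This proves (a) and Eq. (6). Every set omits at least two plants, and $O_j\ne\emptyset$ implies $|N_j|\ge2$, so Lemma 1 gives the rest of (b).

The master objective is $\Pi+\xi+Lh(\xi)$ at $y(\xi)$ and $\Pi+2^d$ at $y^*$. A live state is thus preferred to $y^*$, and $y^*$ is preferred to a dead state. The background gives $\psi(\xi)\ge1$ at a visited state. It also gives $F(y(\xi))>F(y^*)$, so the run stops exactly when $y^*$ is selected. This proves (c). ∎

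In particular, no state is visited while a smaller state is live.

The second step makes the run evaluate a circuit that may be exponentially larger than the instance. A *program* has gates $1,\dots,G$. Each is an input or the NOR of at most two earlier gates, where the NOR of no gates is true. Gate $G$ is the output. A *description* of the program consists of $G$ in binary and a circuit that maps the number of a gate to its kind and its predecessors.

The idea is that a state will be visited exactly when none of its predecessors is visited. Greedy selection evaluates circuits in this manner in the work of Cook (1985).

Replace each gate $g$ by three *nodes* $3g-2$, $3g-1$, and $3g$.

- The predecessors of node $3g-2$ are the nodes $3g'$ for the predecessors $g'$ of $g$. If there are none, it is given the dummy predecessor 0, which is not a node.
- The predecessor of node $3g-1$ is $3g-2$, and the predecessor of node $3g$ is $3g-1$.

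The *type* of a node is its number modulo 3. A predecessor of a node of type $b$ has type $b-1$.

Let $r$ be least with $2^r>3G+1$, and put $A=r^2$. For an $r$-bit number $u$ define

$$K(u)=\{(i,i',u_i,u_{i'}):1\le i,i'\le r\}.$$

This is a set of $A$ elements in a universe of $4A$ elements. If $u\notin\{u',u''\}$, then

$$K(u)\not\subseteq K(u')\cup K(u''),\tag{7}$$

as is seen by choosing $u_i\ne u'_i$ and $u_{i'}\ne u''_{i'}$. The sets thus form a superimposed code in the sense of Kautz and Singleton (1964). Let $P(u)$ be the union of $K(u')$ over the predecessors $u'$ of $u$, so that $A\le|P(u)|\le2A$.

Fix an integer $k\ge1$. The states are strings of $r+k$ bits. They are the nodes $(u,0)$ for $1\le u\le3G$, written simply as $u$, followed by the *tail states* $(3G+1,x)$ for $x\in\{0,1\}^k$. The customers are as follows.

1. The background has weight $2A$.
2. There are three *blocks* $B_0,B_1,B_2$, each a copy of the universe, whose customers have weight 1. At a node $u$ of type $b$:
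   - in $B_b$ the coverage is 0 on $K(u)$ and $5A$ elsewhere;
   - in $B_{b-1}$ it is 0 on $P(u)$ and $5A$ elsewhere;
   - in $B_{b+1}$ it is 2.

   The one exception is that all of $B_0$ has coverage 2 at the last node $3G$. At tail states all three blocks have coverage 2.
3. A *switch* has weight $2A$. Its coverage is 1 at node $3g-2$ for each input gate $g$, and 2 at every other state.
4. The *tail customers* $(i,\beta)$, for $1\le i\le k$ and $\beta\in\{0,1\}$, have weight $2A$. The coverage of $(i,\beta)$ is 0 at tail states with $x_i=\beta$, and 4 at every other state.

These coverages are obtained by duplicating gates. The circuit of the scheme has at most $Ck+s_0$ inputs and gates, where $C$ is an absolute constant and $s_0$ is polynomial in the size of the description.

For an input gate $g$, node $3g-1$ is called *loose*. All other states are *firm*.

**Lemma 3.** Let $\psi$ come from a visit to node $u$, and let $\xi>u$ be a state.

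(a) If $u$ is a predecessor of a firm node $\xi$, then $\psi(\xi)\ge A$. If $u$ is the predecessor of a loose node $\xi$, then $\psi(\xi)=2A-\lambda$, where $\lambda\in[0,2A]$ is the multiplier of the switch.

(b) If $u=3G$, then $\psi(\xi)=A$.

(c) In every other case, $\psi(\xi)\le0$.

**Proof.** Let $u<3G$ have type $b$. Then $\psi$ is the sum of the constant $2A$, the terms of $K(u)$ in $B_b$, the terms of $P(u)$ in $B_{b-1}$, and a switch term. The switch term is never positive, and it is absent unless $u$ is the first node of an input gate. There are at most $3A$ block terms, each at most 1. Hence $\psi(\xi)\le0$ if any of their customers has coverage $5A$ at $\xi$.

Suppose $\xi$ is a node of type $b+1$. If $u$ is its predecessor, the terms of $K(u)$ total $A$ and those of $P(u)$ total $-|P(u)|$. This gives (a), since $|P(u)|=A$ for the first node of an input gate. If $u$ is not its predecessor, Eq. (7) gives a customer of $K(u)$ with coverage $5A$.

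Suppose $\xi\ne3G$ is a node of type $b$ or $b-1$. In the first case $K(u)\not\subseteq K(\xi)$. In the second case $P(u)\not\subseteq K(\xi)$, because the predecessors of $u$ are smaller than $\xi$. Either way, some customer in the cut has coverage $5A$. The same holds if $\xi=3G$ and $b=0$, since then $P(u)\not\subseteq K(3G-1)=P(\xi)$.

In the remaining cases, $\xi$ is a tail state, or $\xi=3G$ and $b=1$. Both blocks then have coverage 2, so $\psi(\xi)\le2A-A-|P(u)|\le0$.

Finally, for $u=3G$ only the background and the $A$ customers of $K(3G-1)$ in $B_2$ occur. Every larger state is a tail state, where the value is $2A-A=A$. ∎

**Lemma 4.** Apply Lemma 2 to this scheme. In a run with standard cuts, assign the value 1 to input gate $g$ if node $3g$ is visited, and 0 otherwise.

(a) If the program has output 1 under this assignment, the length of the run is at most $3G+1$. Otherwise it is at least $e^{k/8}$.

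(b) Every assignment arises from a run that uses only Balinski cuts and opposite cuts, and in which every master problem has a unique optimal solution.

**Proof.** A visit to tail state $x$ gives, at tail state $x'$,

$$\psi(x')=2A\big(1+k-4\,\mathrm{dist}(x,x')\big),\tag{8}$$

where dist is the Hamming distance.

First, every firm state is at all times either live or dead. Suppose this holds before a visit to $\xi$. No smaller state is live, so all smaller firm states are already dead, and $\xi$ becomes dead. At each larger firm state the new function is at most 0 or at least 1, by Lemma 3 and Eq. (8). The property is therefore preserved. The argument also shows that a firm state cannot be visited after a larger state.

Now let $u$ be a firm node with no loose predecessor. If a predecessor of $u$ is visited, that visit comes before any visit to $u$ and makes $u$ dead, so $u$ is not visited. If no predecessor is visited, Lemma 3 shows that visits to smaller states leave $u$ live. No larger state is visited, and the run does not stop, while $u$ is live, so $u$ is visited.

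Thus $u$ is visited exactly when none of its predecessors is. This applies to all three nodes of every NOR gate. By induction, node $3g$ is visited exactly when gate $g$ is true.

If node $3G$ is visited, no tail state has been visited earlier, and all tail states become dead. The run consists of the first cut and at most $3G$ visits.

If node $3G$ is not visited, no visit to a node affects a tail state. By Eq. (8), every $x'$ must then be within distance $k/4$ of a visited tail state. By the inequality of Hoeffding (1963), a ball of this radius contains at most a fraction $e^{-k/8}$ of $\{0,1\}^k$. This proves (a).

For (b), node $3g-2$ of an input gate is always visited. The Balinski cut there has $\lambda=0$ and makes node $3g-1$ dead, so node $3g$ is visited. The opposite cut has $\lambda=2A$ and leaves node $3g-1$ live, so that node is visited and node $3g$ is not. Use Balinski cuts at all other iterations. All values of $h$ are then integers, so the smallest live state, or $y^*$ if there is none, is the unique master solution. ∎

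Take $k\ge s_0$ from now on. Then $k\le m\le C'k$ for an absolute constant $C'$. Consequently

$$e^{k/8}\ge2^{cm}\tag{9}$$

for an absolute constant $c>0$.

## 4. COMPLEXITY OF SELECTING PARETO-OPTIMAL CUTS

The standard tableau construction is used in the following form (Papadimitriou and Yannakakis, 1986; Papadimitriou, 1994, Chapters 8 and 20). Fix a Turing machine with a polynomial or exponential time bound $t$. Its computation on a word $W$ is represented by a program with $t(|W|)^{O(1)}$ gates, whose inputs are the nondeterministic choices. A description of the program can be computed in time $O\big((|W|+\log t(|W|))^{d_0}\big)$.

The exponent $d_0$ does not depend on the machine. Indeed, the program is an array of copies of one fixed circuit, and the description only performs arithmetic on row and column numbers and looks up symbols of $W$. In particular, it is NEXP-hard to decide from a description whether some assignment gives output 1.

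**Theorem 1.** Given a rational UFLP instance and an integer $T$ in binary, deciding whether $\tau\le T$ is NEXP-complete. Moreover, there is an absolute constant $c>0$ such that, for each fixed $0<\delta<1$, it is NEXP-hard to distinguish the following two cases on gap-free metric instances:

(i) some run using only Balinski cuts and opposite cuts, all Pareto-optimal and with no ties in Problem MP, has length at most $2^{m^\delta}$;

(ii) every run using Pareto-optimal cuts has length at least $2^{cm}$.

**Proof.** *Hardness.* Given a description, apply Lemma 4 with $k=s_0+\lceil r^{1/\delta}\rceil$, increased by a constant if necessary so that $m^\delta<cm$. If some assignment gives output 1, Lemma 4 provides a run as in (i), of length at most $3G+1<2^r\le2^{m^\delta}$. Otherwise (ii) follows from Lemma 1, Lemma 4(a), and Eq. (9).

*Membership.* Let $u$ be a Pareto-optimal dual solution in the relative interior of a face $\Phi$ of the feasible region of Problem DS. Then all points of $\Phi$ are Pareto-optimal. To see this, let $u'\in\Phi$ and write $u=\theta u'+(1-\theta)u''$ with $u''\in\Phi$ and $0<\theta\le1$. Replacing $u'$ by a solution that dominates it would give a solution that dominates $u$.

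Whether a face is Pareto-optimal can therefore be tested at one relative interior point. The test is a linear program with one additional constraint for each $y\in Y$.

A nondeterministic algorithm guesses:

- a length $T'\le\min\{T,2^m\}$ and vectors $y^1,\dots,y^{T'+1}$;
- faces $\Phi_1,\dots,\Phi_{T'}$, each specified by its binding constraints;
- an index $\sigma(t,y)<t$ for every $t\le T'+1$ and $y\in Y$.

It verifies that the faces are nonempty and Pareto-optimal. It then tests for dual solutions in the faces $\Phi_t$, with cuts $\ell_t$, and numbers $z_t$, such that

$$\ell_t(y^t)=F(y^t)\quad(t\le T'),\qquad z_{T'+1}\ge\min_t F(y^t),$$

$$\ell_s(y^t)\le z_t\le\ell_{\sigma(t,y)}(y)\qquad(0\le s<t\le T'+1,\ y\in Y).$$

This is a linear system of exponential size. The last inequalities say that $y^t$ solves Problem MP with value $z_t$. A solution therefore yields a run of length at most $T'$. Conversely, every Pareto-optimal run of length at most $T$ satisfies the system for some guess. ∎

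Since NEXP differs from P, no polynomial-time algorithm approximates $\tau$ within a factor $2^{cm/2}$. Suppose even that a rule is allowed time exponential in the size of the instance for each cut. Its whole run can still be simulated in exponential time. Unless EXP equals NEXP, such a rule cannot always stay within the factor $2^{cm/2}$ of $\tau$.

For efficient rules no assumption is needed. A *polynomial rule* is a deterministic algorithm that receives the instance and the run so far, and returns in polynomial time a Pareto-optimal cut generated at the current vector. Examples are the Balinski rule and the Magnanti–Wong method with any deterministic polynomial-time choice of core points.

**Theorem 2.** Let ties in Problem MP be broken lexicographically. For every polynomial rule there are a constant $q$ and infinitely many gap-free metric instances, of size polynomial in $m$, on which the rule uses at least $2^{cm}$ cuts while some Pareto-optimal run uses at most $m^q$.

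**Proof.** Let $\mathcal L$ be a language in P, to be chosen below. For a word $W$, form a program whose only input is gate 1 and whose output is 1 exactly when that input correctly states whether $W\in\mathcal L$. The program has polynomially many gates. Apply Lemma 4 with $k=s_0+|W|$.

Since $\log t(|W|)=O(\log|W|)$, the instance is constructed in time $O(|W|^{d_1})$, where $d_1$ does not depend on $\mathcal L$. By Lemma 4(b), the correct input gives a Pareto-optimal run without ties, of length at most $3G+1$. This is polynomial in $m$.

The input that the rule actually supplies can be found quickly. The first vector opens plant 0, and the second is the vector of node 1. Run the rule at these two vectors. Node 3 is then live, so the next visit is to node 2 or node 3. If it is to node 2, then node 3 becomes dead and the input is 0. Otherwise the input is 1. The two cases are distinguished by evaluating the master objective at two known vectors and applying the tie-breaking convention.

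The input is thus computed in time $O(|W|^{d_2})$, where $d_2$ depends on the rule but not on $\mathcal L$. By the time hierarchy theorem (Hartmanis and Stearns, 1965), $\mathcal L$ can be chosen in P so that it is not decidable in time $O(|W|^{d_2})$. The rule then supplies the wrong input for infinitely many words $W$, since finitely many errors could be corrected by a table. On the corresponding instances it uses at least $2^{cm}$ cuts, by Lemma 4(a) and Eq. (9). ∎

## 5. COMPARISONS WITH DOMINATED CUTS

Two questions remain: whether Pareto-optimality is always a safe restriction, and whether dropping it always permits a short run. Both answers are negative. The first shows that the exception observed by Watson and Rogers (2007) can be exponentially large.

**Theorem 3.** There is a family of gap-free metric instances on which the run with natural Benders cuts has length 3, while every run with Pareto-optimal cuts has length $2^{\Omega(m)}$.

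**Proof.** Let $k\ge2$ and $d=k+1$. The states are $(x,0)$ for $x\in\{0,1\}^k$ and a *shortcut* $(0,1)$, which is the second smallest state. The background has weight 1. Customer $(i,\beta)$ has weight 1, coverage 0 at the states $(x,0)$ with $x_i=\beta$, and coverage 4 at all other states. The circuit has size $O(k)$.

Modify the construction in Lemma 2 in two places. Let $\alpha$ be the last input. Omit the hub from the set of the equation $y_\alpha+y_{\bar\alpha}=1$. Then add to the scheme customers a *special customer* of weight $3k$, whose set is $\{\bar\alpha\}$ without the hub. Its coverage is 0 at the shortcut and 1 at every other state.

Plant $\alpha$ also occurs in gate equations, whose sets contain the hub. The only solution of the equations with the hub open is therefore the vector $y^*$ that opens $o$ and $\bar\alpha$. This vector meets every set exactly once and costs $\Pi+2^d$. The proof of Lemma 2 applies unchanged, except that the special customer has a one-element set.

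Every run first visits $(0,0)$. The natural cut gives the special customer multiplier zero, so its function $\psi$ equals $1-3k<0$ at the shortcut. The shortcut is visited next. The resulting function is $1+3k(1-a)$, where $a\le1$ is the coverage of the special customer. All states become dead, and the run stops after three cuts.

By Lemma 1, a Pareto-optimal cut gives the special customer its full multiplier. The visit to $(0,0)$ then has value $1-3k+3k=1$ at the shortcut, which becomes dead and is never visited. A visit to $(x,0)$ has value $1+k-4\,\mathrm{dist}(x,x')$ at $(x',0)$. As in Lemma 4, at least $e^{k/8}$ visits are needed, and $m=O(k)$. ∎

The last theorem permits every optimal solution of Problem DS and requires no large numbers.

**Theorem 4.** There are gap-free instances with $m=n=4k$ in which shipping cost is demand times Euclidean distance in the plane, all demands and fixed costs are integers at most 1000, and every run has length $2^{\Omega(m)}$.

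**Proof.** Take $k$ regular hexagons of side 1, with centers at least 10 apart. In each, place a plant of fixed cost 10 at three alternate vertices, and an *outer customer* of demand $D=1000$ at each of the other three. At the center place a plant of fixed cost 19 and a customer of demand 5. An outer customer is at distance 1 from three plants and at distance at least 2 from all others.

Opening the central plants costs $(3D+19)k$. Take $v_j=D+5$ for outer customers, $v_j=4$ for central customers, and $w_{ij}=\max\{v_j-c_{ij},0\}$. Then Eq. (3) is the constant $(3D+19)k$. This is therefore the optimal value, and the instance is gap-free.

Define a random vector $y$ independently in each hexagon. The central plant is closed. One vertex plant is open with probability $0.3$ and two with probability $0.7$, chosen uniformly. The expected fixed cost is $17k$. If $N_j$ is the set of two vertex plants adjacent to outer customer $j$, the expectation of $1-y(N_j)$ is $-2/15$.

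Let $z^o=(3D+18)k$, and consider any cut generated at a master solution $\bar y$ of value at most $z^o$. The bound $\ell_0$ gives $f\bar y\le18k$. At least $k/19$ hexagons therefore have fixed cost below 19. Each of them has an outer customer whose nearest open plant is at distance at least 2.

Dual optimality implies that $v_j$ is at least the shipping cost of customer $j$ at $\bar y$. For outer customers put $\theta_j=\min\{v_j,2D\}-D$. Then

$$0\le\theta_j\le D,\qquad\sum_j\theta_j\ge Dk/19.$$

At the random vector, the term of outer customer $j$ in Eq. (3) is at most $v_j-\sum_i\max\{v_j-c_{ij},0\}\,y_i$. This expression is nonincreasing for $v_j\ge2D$, because some open plant is within distance 2. It is therefore at most $D+\theta_j(1-y(N_j))$. The term of a central customer is at most its shipping cost, which is 5. Hence

$$\ell(y)\le fy+(3D+5)k+\sum_j\theta_j\big(1-y(N_j)\big).\tag{10}$$

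The expectation of the right side is at most $(3D+22)k-2Dk/285\le(3D+15)k$. The right side is a sum of $k$ independent terms, each confined to an interval of length $6D+10$. By Hoeffding's inequality, $\ell(y)>z^o$ has probability at most $e^{-c'k}$, where $c'=18/6010^2$. Likewise, $\ell_0(y)>z^o$ has probability at most $e^{-k/50}\le e^{-c'k}$.

Suppose that all master values so far are at most $z^o$ and that fewer than $e^{c'k}$ cuts, including $\ell_0$, are present. Then some outcome $y$ keeps all these cuts at most $z^o$, so the next master value is also at most $z^o$. Since $z^o$ is below the optimal value, induction shows that the run adds at least $e^{c'k}-1$ cuts. ∎

## 6. SUMMARY AND FUTURE RESEARCH DIRECTIONS

For the classical single-cut procedure with an exact integer master problem, finding the least number of Pareto-optimal cuts was shown to be NEXP-complete. It is NEXP-hard even to approximate within $2^{\Omega(m)}$. Every deterministic polynomial-time Pareto-optimal rule, with lexicographic tie-breaking in the master problem, loses an exponential factor on some instances. A dominated rule can be exponentially better than all Pareto-optimal rules, and on some planar instances every choice of optimal dual variables is exponential.

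Each hard instance is solved by its linear relaxation, and one suitable cut certifies its optimal value. The difficulty comes from generating a single aggregated cut only at the vector proposed by the master problem. A polynomial iteration guarantee for all gap-free instances must therefore come from changing that procedure, for example by disaggregating the cuts or generating them at other points.

Three questions are left open: whether Theorems 1 and 2 hold with polynomially bounded costs, whether Theorem 1 holds when all optimal dual solutions are permitted, and whether Theorem 2 extends to randomized rules.

## REFERENCES

1. Balinski, M.L. (1965). Integer programming: Methods, uses, computation. *Management Science*, 12(3): 253-313.
2. Benders, J.F. (1962). Partitioning procedures for solving mixed-variables programming problems. *Numerische Mathematik*, 4: 238-252.
3. Bradley, G.H. (1971). Transformation of integer programs to knapsack problems. *Discrete Mathematics*, 1(1): 29-45.
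4. Brandenberg, R. and Stursberg, P. (2019). Cut selection for Benders decomposition. arXiv:1906.05583.
5. Cheng, H. and Basu, A. (2026). Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249.
6. Cook, S.A. (1985). A taxonomy of problems with fast parallel algorithms. *Information and Control*, 64: 2-22.
7. De Loera, J.A., Kafer, S., and Sanità, L. (2022). Pivot rules for circuit-augmentation algorithms in linear optimization. *SIAM Journal on Optimization*, 32(3): 2156-2179.
8. Disser, Y. and Skutella, M. (2019). The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 15(1): Article 5.
9. Fearnley, J. and Savani, R. (2015). The complexity of the simplex method. *Proceedings of the 47th ACM Symposium on Theory of Computing*, pp. 201-208.
10. Fischetti, M., Ljubić, I., and Sinnl, M. (2017). Redesigning Benders decomposition for large-scale facility location. *Management Science*, 63(7): 2146-2162.
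11. Gläser, M. and Pfetsch, M.E. (2024). On computing small variable disjunction branch-and-bound trees. *Mathematical Programming*, 206: 145-173.
12. Hartmanis, J. and Stearns, R.E. (1965). On the computational complexity of algorithms. *Transactions of the American Mathematical Society*, 117: 285-306.
13. Hijazi, H., Bonami, P., and Ouorou, A. (2014). An outer-inner approximation for separable mixed-integer nonlinear programs. *INFORMS Journal on Computing*, 26(1): 31-44.
14. Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58: 13-30.
15. Hosseini, M. and Turner, J. (2021). Deepest cuts for Benders decomposition. arXiv:2110.08448.
16. Kautz, W.H. and Singleton, R.C. (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4): 363-377.
17. Magnanti, T.L. and Wong, R.T. (1981). Accelerating Benders decomposition: Algorithmic enhancement and model selection criteria. *Operations Research*, 29(3): 464-484.
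18. Papadakos, N. (2008). Practical enhancements to the Magnanti–Wong method. *Operations Research Letters*, 36(4): 444-449.
19. Papadimitriou, C.H. (1994). *Computational Complexity*, Addison-Wesley, Reading, Massachusetts.
20. Papadimitriou, C.H. and Yannakakis, M. (1986). A note on succinct representations of graphs. *Information and Control*, 71(3): 181-185.
21. Shah, P., Dey, S.S., and Molinaro, M. (2024). Non-monotonicity of branching rules with respect to linear relaxations. arXiv:2402.05213.
22. Watson, F.R. and Rogers, D.F. (2007). Pareto-optimality of the Balinski cut for the uncapacitated facility location problem. *International Journal of Operations Research*, 4(3): 155-164.
23. Wentges, P. (1996). Accelerating Benders' decomposition for the capacitated facility location problem. *Mathematical Methods of Operations Research*, 44: 267-290.
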